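# Restarted penalty methods for nonconvex equality-constrained optimization: smoothed polynomial complexity without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex optimization with $m$ equality constraints in $d\ge 5(m+1)$ variables, given exact or sampled first-order information. The best known complexity bounds for this problem assume a uniform constraint qualification. We show that, in the sense of smoothed analysis, none is needed. Take any level-bounded problem with Lipschitz Hessians and a known feasible point, and add small Gaussian affine terms to its objective and constraints. With high probability, a restarted penalty method computes a strict local minimizer of the perturbed problem to accuracy $\epsilon$. Its running time is polynomial in the dimension, the problem constants, the inverse perturbation size and $\log(1/\epsilon)$. When the objective and the constraints are both expectations, $\mathrm{poly}\cdot\epsilon^{-2}$ samples suffice under bounded variance, and this exponent is optimal. The perturbation does not restore a uniform constraint qualification: local minimizers with exponentially large multipliers can remain. The method avoids them by using a geometric property that holds at all critical points at once, with constants polynomial in the dimension.

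## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $f:\mathbb R^d\to\mathbb R$ and $c:\mathbb R^d\to\mathbb R^m$ are smooth and need not be convex. In constrained learning there are often far more variables than constraints, and the functions can only be sampled:

$$f(x)=\mathbb E_\xi[F(x;\xi)],\qquad c(x)=\mathbb E_\zeta[C(x;\zeta)].\tag{2}$$

Penalty methods, sequential quadratic programming (SQP) and directional decomposition methods all have complexity guarantees for (1). The best of them assume the *strong linear independence constraint qualification* (strong LICQ) or a relative of it. This asks that the singular values of $\nabla c$ be bounded away from zero wherever the method may go.

Shi and Wang [17] end their analysis by observing that their bounds depend critically on such a condition, and that its validity in practice is unsettled. They ask what can be done with less. We give an answer in the smoothed model of Spielman and Teng [18]. An adversary chooses $\bar f$ and $\bar c$, and the method must solve (1) for

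$$f(x)=\bar f(x)+a^\top x,\qquad c(x)=\bar c(x)+Gx+b,\tag{3}$$

where $(a,G,b)$ is a small Gaussian perturbation. In [17], a perturbation of the Jacobian is something the constraint qualification must survive. Here it is what makes the constraint qualification unnecessary.

### 1.1 Related work

**Deterministic nonconvex constrained optimization.** Under strong LICQ, SQP [13] and directional decomposition [16, 17] reach an $\epsilon$-KKT point in $O(\epsilon^{-2})$ iterations. Without a constraint qualification, Cartis, Gould and Toint [8] obtain either a KKT residual scaled by the size of the multiplier or an infeasible stationary point. In the worst case no KKT point need exist, as $f(x)=x_1$ and $c(x)=\|x\|^2$ show. Dimension-free bounds must be polynomial in $1/\epsilon$ even without constraints [7].

**Stochastic nonconvex constrained optimization.** For (2), Alacaoglu and Wright [2] need $\tilde O(\epsilon^{-5})$ samples. Shi and Wang [17] need $\tilde O(\epsilon^{-6})$, or $\tilde O(\epsilon^{-5})$ under sample-wise smoothness. Curtis, Guo and Robinson [12] need $\tilde O(\epsilon^{-6})$ with a constant batch size. The best bound we know of is the $O(\epsilon^{-3})$ of Cui, Shi, Wang and Xiao [11], which uses Lipschitz Hessians and mean-squared smoothness. All of these bounds assume a uniform regularity condition on the constraints. The exponent $3$ is a barrier for dimension-free worst-case bounds [4].

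**Genericity and smoothed analysis.** For sufficiently smooth or semialgebraic data, almost every perturbation makes local minimizers nondegenerate [14, 19]. These results give no constants. Yomdin's quantitative Sard theorem [20] does, but they deteriorate exponentially with $d$. Polynomial bounds are known for linear programs [18] and for global optima of binary programs [5]. Cortild and Cartis [9] study smoothed complexity under random positive semidefinite quadratic perturbations of the objective. Areces, Duchi and Sommers [3] use random tilts in stochastic convex optimization.

Several ideas below are borrowed:

- Theorem 1 combines Yomdin's covering argument with the codimension counts of singularity theory [15].
- Lemma 2 is a quantitative second-order open mapping argument in the style of [1, Ch. 20]. It uses the tangential and normal steps of [16, 17].
- That a tilt makes minimizers nondegenerate is related to Jensen's lemma [10, Lemma A.3].
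- Following a random path that ends at the given instance is familiar from homotopy methods [6].

### 1.2 Challenges

The obvious plan is to prove that (3) satisfies strong LICQ and then run a known method. This fails. The constraint map can have exponentially many critical values, so that every right-hand side is close to one of them (Section 5). The method must therefore select a good local minimizer.

An inequality constraint can be loosened, and loosening it where the multiplier is large lowers the objective quickly. This limits how often large multipliers occur. An equality constraint has no fixed direction of loosening. A small change of its right-hand side may raise the objective, or delete the current component of the feasible set.

Finally, a small residual does not place a point near a solution. We need nondegeneracy at a point that can be computed, and we need it for the given instance.

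### 1.3 Contributions

We first prove a geometric theorem. With overwhelming probability, every nearly critical point of the map $(f,c)$ has only one degenerate combination of gradients, and that combination is strongly curved in some tangent direction. It follows that at an approximate local minimizer, however large its multiplier, the image of $(f,c)$ contains a nearly tangent ball of inverse-polynomial radius. This ball supplies the missing direction of loosening.

We then let the right-hand side perform a random walk, and restart a quadratic penalty method from the balls found earlier. A submartingale argument shows that few steps of the walk can end with a large multiplier. A second walk, on the linear term of the objective, makes the Hessian positive definite. Both walks are arranged to end at the given instance.

Table 1 gives the resulting bounds. To our knowledge, they are the first smoothed polynomial bounds for nonconvex equality constraints without a constraint qualification.

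**Table 1.** Total oracle complexity.

| Ref. | Model | Regularity assumed | Output | Exact oracles | Sampled oracles |
|---|---|---|---|---|---|
| [17] | worst case | strong LICQ | $\epsilon$-KKT point | $O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-6})$, $\tilde O(\epsilon^{-5})^\dagger$ |
| [11] | worst case | strong LICQ | $\epsilon$-KKT point | $O(\epsilon^{-2})$ | $O(\epsilon^{-3})^\dagger$ |
| Thms. 2, 3 | smoothed | none (feasible start) | $\epsilon$-KKT point within $\epsilon$ of a strict local minimizer | $\mathrm{poly}+O(\log\frac1\epsilon)$ | $\mathrm{poly}\cdot\epsilon^{-2}$ |

$^\dagger$ Requires sample-wise or mean-squared smoothness.

Our bounds need $d\ge5(m+1)$ and Lipschitz Hessians, and they do not cover the bound constraints of [17]. The polynomial depends on $d$ and has large degree, so we make no claim of practical efficiency.

### 1.4 Outline

Section 2 states the model. Section 3 develops the method for exact oracles, and Section 4 extends it to sampled ones. Section 5 shows that strong LICQ can fail after perturbation, and Section 6 concludes. Standard facts (F1)–(F5) and three deferred proofs are in the appendices.

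## 2 Preliminaries and assumptions

Norms are Euclidean or spectral, and the columns of $\nabla c$ are the constraint gradients. We write

$$n=m+1,\qquad\Phi=(f,c):\mathbb R^d\to\mathbb R^n,\qquad H(x,z)=\sum_i z_i\nabla^2\Phi_i(x).$$

Note that $H$ does not depend on $(a,G,b)$. The starting point is the origin, and $f(0)=0$. The method is given constants $L,D\ge1$, $\delta,\sigma_0\in(0,1]$ and $\gamma\in(0,\frac12)$. We put $\bar D=D+1$ and $\mathcal B=\{x:\|x\|\le\bar D\}$.

The symbol $\mathrm{poly}$ denotes a quantity bounded by a universal polynomial in $d,L,D,1/\delta,1/\sigma_0$ and $1/\gamma$. An oracle call returns $\nabla f$, $c$ and $\nabla c$ at one point. Time is counted in real arithmetic operations.

**Definition 1.** A point $x$ is an *$\epsilon$-KKT point* if $\|c(x)\|\le\epsilon$ and $\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon$ for some $\lambda$.

**Definition 2.** An exact KKT pair $(x^*,\lambda^*)$ is *$B$-regular* if

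- $\|\lambda^*\|\le B$ and $\sigma_{\min}(\nabla c(x^*))\ge1/B$;
- $e^\top H(x^*,(1,\lambda^*))e\ge\|e\|^2/B$ whenever $\nabla c(x^*)^\top e=0$.

Such an $x^*$ is a strict local minimizer, by the second-order sufficient condition.

**Assumption 1.** We have $m\ge1$ and $d\ge5(m+1)$. The entries of $a,G,b$ are independent Gaussians with variance at least $\delta^2$.

**Assumption 2.** For all $x,y\in\mathcal B$ and unit $z$, we have $\|H(x,z)\|\le L$ and $\|H(x,z)-H(y,z)\|\le L\|x-y\|$.

**Assumption 3.** With probability at least $1-\gamma$ the instance is *admissible*, meaning that

1. $\|\nabla\Phi\|\le L$ on $\mathcal B$;
2. each $x\in\mathcal B$ with $\|x\|\ge D$ has $f(x)\ge1$ or $\|c(x)\|\ge1$;
3. $\sigma_{\min}(\nabla c(0))\ge\sigma_0$ and $\|c(0)\|\le\sigma_0^2/(64L)$.

Condition 2 is level-boundedness. Some feasible start is unavoidable, since the whole feasible set could be hidden in one of exponentially many disjoint balls. Condition 3 concerns a single point, and the next lemma shows that it asks for no regularity of $\bar c$.

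**Lemma 1.** Suppose that $\bar c(0)=0$, that $\|\nabla(\bar f,\bar c)\|\le L/2$ on $\mathcal B$, and that $\bar f(x)\ge2$ or $\|\bar c(x)\|\ge2$ whenever $D\le\|x\|\le\bar D$. Let

$$0<\delta_1\le\frac{\gamma}{8\bar D\sqrt{nd}},\qquad\sigma_0=\frac{\gamma\delta_1}{4m^{3/2}},\qquad0<\delta\le\frac{\gamma\sigma_0^2}{256L\sqrt m}.$$

If the entries of $(a,G)$ are $N(0,\delta_1^2)$ and those of $b$ are $N(0,\delta^2)$, then Assumption 3 holds.

*Proof.* See Appendix B.1. $\square$

## 3 Restarted penalty methods for deterministic problems

The method has a search phase and a local phase. The search uses only *$\theta$-estimates*, marked by tildes. These approximate $\Phi(x)$, $\nabla\Phi(x)$ and $H(x,z)$, for all unit $z$, with error at most $\theta$. For a fixed instance, they do not depend on random choices that the method has not yet used.

An estimate costs a number of oracle calls polynomial in $d,L,D$ and $1/\theta$. One takes a Riemann sum of $\nabla f$ along $[0,x]$ and finite differences of $\nabla\Phi$.

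The phrase "for small $\theta$" stands for a requirement $\theta\le1/\mathrm{poly}$. There are finitely many such requirements, and we fix $\theta$ to meet them all. Assumptions 1 and 2 are in force throughout.

### 3.1 Geometry of the perturbed problem

**Definition 3.** The map $\Phi$ satisfies the *$\nu$-fold condition* if the following hold for every $x\in\mathcal B$ and unit $z$ with $\|\nabla\Phi(x)z\|\le\nu^2$:

- (i) $\|\nabla\Phi(x)z'\|\ge\nu\|z'\|$ for all $z'\perp z$;
- (ii) every subspace of $\mathbb R^d$ of codimension at most $n$ contains a unit vector $e$ with $|e^\top H(x,z)e|\ge\nu$.

This condition allows $\nabla c$ to be singular at feasible points. Unlike LICQ, it fails only through a number of coincidences proportional to $d$, so a union bound over all of $\mathcal B$ can succeed.

**Theorem 1 (Uniform fold structure).** Let $p\in(0,1]$ and $\nu=\big(p\delta/(100L\bar D)\big)^5$. The probability that $\|\nabla\Phi\|\le L$ on $\mathcal B$ while the $\nu$-fold condition fails is at most $p^d$.

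*Proof.* By (F1), fix a $\nu$-net of $\mathcal B$ with at most $(3\bar D/\nu)^d$ points.

Suppose (i) fails. Then $\|\nabla\Phi(x)z\|\le\nu$ and $\|\nabla\Phi(x)z'\|\le\nu$ for some $x$ and some orthonormal pair $(z,z')$. The set of orthonormal pairs has a $\nu$-net of at most $(4/\nu)^{2n}$ such pairs. At the nearest net points, $\nabla\Phi(\hat x)\hat z$ and $\nabla\Phi(\hat x)\hat z'$ both have norm at most $3L\nu$.

For fixed net points, these two vectors form a Gaussian vector in $\mathbb R^{2d}$ with covariance $\succeq\delta^2I$. By (F2) and $n\le d/5$, this case has probability at most

$$\Big(\frac{3\bar D}{\nu}\Big)^d\Big(\frac4\nu\Big)^{2n}\Big(\frac{3L\nu}{\delta}\Big)^{2d}\le\big(48\bar DL^2\delta^{-2}\nu^{3/5}\big)^d\le(p/4)^d.$$

Now suppose (ii) fails at $(x,z)$. Write $H=H(x,z)$ and let $\Pi$ project onto the offending subspace. Then $\|\Pi H\Pi\|\le\nu$, and

$$H-\Pi H\Pi=(I-\Pi)H+\Pi H(I-\Pi)$$

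has rank at most $2n$. So all but $2n$ singular values of $H$ are at most $\nu$.

Take $\hat x$ as before. Take $\hat z$ from a $\nu^2$-net of the unit sphere with at most $(3/\nu^2)^n$ points. The matrix $\hat H=H(\hat x,\hat z)$ has all but $2n$ singular values at most $3L\nu$. Since $\hat H$ is not random, we may restrict the union bound to net pairs with this property.

We have $\|\nabla\Phi(x)\hat z\|\le2L\nu^2$, so Taylor's formula gives

$$\|\nabla\Phi(\hat x)\hat z-\hat H(\hat x-x)\|\le3L\nu^2.$$

In an eigenbasis of $\hat H$, the Gaussian vector $\nabla\Phi(\hat x)\hat z$ therefore lies in a fixed box. The box has $2n$ half-sides $4L\nu$ and $d-2n$ half-sides $6L\nu^2$. This case has probability at most

$$\Big(\frac{3\bar D}{\nu}\Big)^d\Big(\frac3{\nu^2}\Big)^{n}\Big(\frac{6L}{\delta}\Big)^{d}\nu^{2d-2n}\le\big(23\bar DL\delta^{-1}\nu^{1/5}\big)^d\le(p/4)^d,$$

where we used $d-4n\ge d/5$. $\square$

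When the curvature in (ii) is positive, a tangential step followed by a normal correction reaches a whole ball of values of $\Phi$. Set

$$t_0=\frac{\nu^2}{100L^2},\qquad r=\frac{\nu t_0^2}{8}.$$

**Lemma 2.** Suppose $\|\nabla\Phi\|\le L$ on $\mathcal B$ and $\|x\|\le D$. Let $z\in\mathbb R^n$ and $e\in\mathbb R^d$ be unit vectors, and let the columns of $Z$ be an orthonormal basis of $z^\perp$. Suppose that $M\in\mathbb R^{d\times m}$ and $\eta\ge0$ satisfy

$$\begin{gathered}\|\nabla\Phi(x)z\|\le\eta,\qquad\|\nabla\Phi(x)^\top e\|\le\eta,\qquad e^\top H(x,z)e\ge\nu/2,\\ \|M\|\le2/\nu,\qquad\|Z^\top\nabla\Phi(x)^\top M-I\|\le1/4.\end{gathered}\tag{4}$$

If $w\in\mathbb R^n$ satisfies

$$z^\top w\ge\eta+\|w\|^2/r,\tag{5}$$

then $\Phi(y)=\Phi(x)+w$ for some $y\in\mathcal B$. Moreover, given the target $\Phi(x)+w$ and a tolerance $1/\mathrm{poly}$, one can list in time $\mathrm{poly}$ points of $\mathcal B$, one of which attains the target within that tolerance.

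*Proof.* Condition (5) implies $\|w\|\le r$ and $\eta\le r$. For $t\in[0,t_0]$ and $\|\alpha\|\le2Lt_0^2$, define

$$T_t(\alpha)=\alpha-Z^\top\big(\Phi(x+te+M\alpha)-\Phi(x)-w\big).$$

In this range $\|M\alpha\|\le\nu t_0/(25L)$ and $\|te+M\alpha\|\le2t_0$. The derivative of $T_t$ therefore has norm at most $\frac14+4Lt_0/\nu\le\frac12$. Also

$$\|T_t(0)\|\le\|w\|+\eta t+Lt^2/2\le Lt_0^2.$$

So $T_t$ is a contraction of the ball $\|\alpha\|\le2Lt_0^2$. Its fixed point $\alpha(t)$ is $2L$-Lipschitz in $t$, and $\|\alpha(0)\|\le2\|w\|$.

Put $y(t)=x+te+M\alpha(t)$. Then $\Phi(y(t))$ agrees with the target in every direction orthogonal to $z$. It remains to match $g(t)=z^\top(\Phi(y(t))-\Phi(x))$ with $z^\top w$. Taylor's formula gives

$$g(0)\le\eta+8L\|w\|^2/\nu^2\le z^\top w,$$

$$g(t_0)\ge-2\eta t_0+\frac{t_0^2}{2}\Big(\frac\nu2-\frac{3\nu}{25}\Big)-\frac43Lt_0^3\ge r\ge z^\top w.$$

By the intermediate value theorem, $\Phi(y(t))=\Phi(x)+w$ for some $t$.

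For the last claim, take $t$ on a grid of spacing $1/\mathrm{poly}$ and iterate $T_t$ using estimates. By (F5) this approximates each $y(t)$ well enough, for small $\theta$. $\square$

### 3.2 Minimizing the penalty function

We now fix the parameters. Let $p=\gamma/8$, take $\nu$ and $r$ as above, and define in order

$$\begin{aligned}
&\Delta=L\bar D+1,&&S=\frac{p}{\sqrt m}\min\Big\{r,\frac{\sigma_0^2}{64L}\Big\},&&\Lambda=\frac{6400\Delta\sqrt m}{pS},\\
&K=\lceil S^2\Lambda^4/r^2\rceil,&&h=S/\sqrt K,&&\omega=h/100,\quad\ell=\Lambda\omega,\\
&s=\frac{p\omega}{4\bar D(d+1)},&&\mu=\frac{ps^2}{32\Delta},&&\beta=\frac{704L^2\Lambda^4}{\mu\nu^2},\\
&\rho=\max\{2\Delta/\omega^2,\ 300L\Lambda^2\beta^2\},&&\bar L=5\rho L\Delta,&&J=\lceil s^2\bar L^2/\mu^4\rceil,\\
&h'=s/\sqrt J,&&R=h'/(8\mu).
\end{aligned}\tag{6}$$

All of these numbers and their inverses are $\mathrm{poly}$. We will use $h\le r/\Lambda^2$ and $h'\le\mu^2/\bar L$. The number $\Lambda$ will bound the multiplier, and $\mu$ will bound the curvature from below. Both are chosen before the penalty parameter $\rho$.

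For a right-hand side $u\in\mathbb R^m$, let

$$P_u(x)=f(x)+\frac\rho2\|c(x)-u\|^2.$$

Suppose the instance is admissible and $\|u\|\le\frac12$. Then $P_u$ has $\bar L$-Lipschitz gradient and Hessian on $\mathcal B$, and

$$P_u\ge f\ge1-\Delta\ \text{ on }\mathcal B,\qquad P_u(x)\ge1\ \text{ if }D\le\|x\|\le\bar D.\tag{7}$$

Let $\mathrm{GD}(P,y)$ denote the following descent from $y$. It takes steps of length $h'/(64\bar L)$ against the estimated gradient of $P$, until that estimate has norm at most $3h'/64$. For small $\theta$, each step lowers $P$ by at least $(h'/64)^2/\bar L$, and the final gradient has norm at most $h'/16$. The descent aborts if it reaches a point with $\|x\|\ge D$ or exceeds $\Delta\bar L(64/h')^2$ steps.

Gradient descent may stop at a degenerate point. At such a point, a small random tilt allows an unusually large decrease along the flattest direction. This cannot happen often, because the function is bounded below.

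**Algorithm 1 (Randomly tilted descent).** The input is $u$ and a point $y$.

1. Draw $\iota$ uniformly from $\{0,\dots,J-1\}$ and $\chi^0,\dots,\chi^{J-1}$ uniformly from $\{\pm1\}^d$, all independently. Put $v^j=h'\sum_{i<j}\chi^i$ and $P^j(x)=P_u(x)-(v^j)^\top x$.
2. Set $y^0=\mathrm{GD}(P^0,y)$.
3. For $j=0,\dots,\iota-1$:
   - compute a unit vector $e^j$ with $(e^j)^\top\nabla^2P_u(y^j)e^j\le\lambda_{\min}(\nabla^2P_u(y^j))+\mu$;
   - let $y'$ minimize $P^{j+1}$ over $\{y^j,\ y^j\pm Re^j\}$, up to an error $\omega/(4J)$;
   - set $y^{j+1}=\mathrm{GD}(P^{j+1},y')$.
4. Return $(x,v)=(y^\iota,v^\iota)$. After an abort, return $(0,v^\iota)$.

**Lemma 3.** Fix an admissible instance, $\|u\|\le\frac12$, and $y\in\mathcal B$ with $P_u(y)\le\frac12$. With probability at least $1-2p$, the output of Algorithm 1 satisfies

$$\|x\|<D,\quad\|v\|\le\omega,\quad P_u(x)\le P_u(y)+\omega,\quad\|\nabla P_u(x)-v\|\le\frac1{2\rho},\quad\nabla^2P_u(x)\succeq\mu I.$$

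*Proof.* See Appendix B.2. $\square$

### 3.3 Restarts and bounded multipliers

Lemma 3 does not give a bound independent of $\rho$ on the multiplier $\rho(c(x)-u)$. To obtain one, we move $u$ and reuse all earlier outputs.

**Algorithm 2 (Restarted penalty search).**

1. Draw $\tau$ uniformly from $\{0,\dots,K-1\}$ and $\chi_0,\dots,\chi_{K-1}$ uniformly from $\{\pm1\}^m$, all independently. Put $u_k=h\sum_{i<k}\chi_i$.
2. For $k=0,\dots,\tau$, perform round $k$:
   - (a) Put $A_0=\tilde\nabla c(0)$ and $M_0=A_0(A_0^\top A_0)^{-1}$. Solve $c(M_0\alpha)=u_k$ approximately, by applying (F5) to $\alpha\mapsto\alpha-(c(M_0\alpha)-u_k)$ on the ball $\|\alpha\|\le\sigma_0^2/(16L)$. Start a list $\mathcal L_k$ with the points $0$ and $M_0\alpha$.
   - (b) For each $i<k$, add the points listed by Lemma 2 for $(x,z)=(x_i,z_i)$, with target $(\tilde f(x_i)-3\ell,\ u_k)$ and tolerance $\omega/\rho$. Use $M=A(A^\top A)^{-1}$ with $A=\tilde\nabla\Phi(x_i)Z$. Use a unit vector $e$ that maximizes $e^\top\tilde H(x_i,z_i)e$, up to $\theta$, on the null space of $\tilde\nabla\Phi(x_i)^\top$.
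   - (c) Let $y$ minimize $P_{u_k}$ over $\mathcal L_k$, up to an error $\omega$. Run Algorithm 1 on $(u_k,y)$ with fresh random choices, and call its output $(x_k,v_k)$.
   - (d) Set $\lambda_k=\rho(\tilde c(x_k)-u_k)$ and $z_k=(z_k^0,z_k^c)=(1,\lambda_k)/\|(1,\lambda_k)\|$.
3. Return $(x_\tau,\lambda_\tau)$.

A computation in (a) or (b) that meets a singular matrix or leaves $\mathcal B$ is discarded. Every loop has a fixed polynomial cap, so the algorithm always takes time $\mathrm{poly}$.

In the rest of this subsection the instance is fixed, admissible, and satisfies the $\nu$-fold condition. For the analysis we let all $K$ rounds run. Call round $k$ *valid* if

- (V1) $\|x_k\|<D$, $\|v_k\|\le\omega$, $P_{u_k}(x_k)\le1$, and $P_{u_k}(x_k)\le\min_{\mathcal L_k}P_{u_k}+2\omega$;
- (V2) $\|\lambda_k-\rho(c(x_k)-u_k)\|\le1$ and $\|\nabla f(x_k)+\nabla c(x_k)\lambda_k-v_k\|\le1/\rho$;
- (V3) $H(x_k,(1,\lambda_k))+\rho\nabla c(x_k)\nabla c(x_k)^\top\succeq\frac\mu2I$.

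By (6) and (7), a valid round satisfies

$$f(x_k)\in[1-\Delta,1],\qquad\|c(x_k)-u_k\|\le\omega,\qquad\|\nabla\Phi(x_k)z_k\|\le2\omega\le\nu^2.\tag{8}$$

**Lemma 4.** Each round is valid with probability at least $1-3p$.

*Proof.* We have $\mathbb E\|u_k\|\le\sqrt mS$. So $\|u_k\|\le\sigma_0^2/(64L)$ with probability at least $1-p$. Assume this bound. Then $\|c(0)-u_k\|\le\sigma_0^2/(32L)$.

For small $\theta$ we have $\|M_0\|\le2/\sigma_0$ and $\|\nabla c(0)^\top M_0-I\|\le\frac14$. On the ball of step (a), $\|M_0\alpha\|\le\sigma_0/(8L)$. The map in (a) is therefore a $\frac12$-contraction of that ball. Its fixed point gives $c(M_0\alpha)=u_k$ and $f(M_0\alpha)\le\frac18$.

So $\mathcal L_k$ contains a point with $P_{u_k}\le\frac14$, and Lemma 3 applies conditionally on the past. For small $\theta$, its conclusions give (V1)–(V3). $\square$

Call round $k$ a *trap* if it is valid and $\|\lambda_k\|>\Lambda$. For a trap $i$, define

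$$q_i(u)=(z_i^c)^\top(u-u_i)-\frac2r\|u-u_i\|^2.$$

**Lemma 5.** If $i$ is a trap, $k>i$ is valid and $q_i(u_k)\ge h/8$, then $f(x_k)\le f(x_i)-\ell$.

*Proof.* We first check (4) at $(x_i,z_i)$ with $\eta=2\omega$. By (8), the fold condition applies there. Its part (i) gives $\sigma_{\min}(\nabla\Phi(x_i)Z)\ge\nu$, which yields both conditions on $M$ for small $\theta$.

A unit vector $e$ in the null space of $\tilde\nabla\Phi(x_i)^\top$ has $\|\nabla\Phi(x_i)^\top e\|\le\theta$. So (V3) gives

$$e^\top H(x_i,(1,\lambda_i))e\ge\mu/2-\rho\theta^2\ge0.$$

Thus $H(x_i,z_i)$ is positive semidefinite on this subspace. By part (ii), its largest eigenvalue there is at least $\nu$. For small $\theta$, the vector $e$ chosen in step (b) therefore satisfies (4).

Next we check (5). The target in step (b) corresponds to $w=(w^0,\ u_k-c(x_i))$ with $-4\ell\le w^0\le-2\ell$. Using $0<z_i^0\le1/\Lambda$, (8) and $\Lambda^2\omega\le r/100$, we obtain

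$$z_i^\top w-\frac{\|w\|^2}r\ \ge\ q_i(u_k)-\omega-\frac{4\ell}\Lambda-\frac{16\ell^2+2\omega^2}{r}\ \ge\ \frac h8-6\omega\ \ge\ 2\omega.$$

By Lemma 2, $\mathcal L_k$ contains a point with $P_{u_k}\le f(x_i)-2\ell+\omega$. Then (V1) gives

$$f(x_k)\le f(x_i)-2\ell+3\omega\le f(x_i)-\ell.\qquad\square$$

So each trap excludes a ball of right-hand sides from producing another trap at the same objective level. The walk is nearly on the boundary of that ball when it is created. The next lemma shows that each level can then hold only $O(\sqrt{mK})$ traps on average, however the balls are oriented. This parallels the $O(\sqrt K)$ record values of a one-dimensional random walk.

**Lemma 6.** The probability that round $\tau$ is a trap is at most $p$.

*Proof.* Give trap $k$ the level $\lfloor f(x_k)/\ell\rfloor$. By (8) there are at most $2\Delta/\ell$ levels. Fix one, let $\mathcal T$ be the set of its traps, and define

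$$\Psi_k(u)=\max\Big\{\frac h8,\ \max_{i\in\mathcal T,\ i<k}q_i(u)\Big\}.$$

Let $\mathbb E_k$ denote expectation given rounds $0,\dots,k$. These rounds determine $\Psi_{k+1}$ and are independent of $\chi_k$. The function $\Psi_{k+1}+\frac2r\|\cdot\|^2$ is convex, and $\Psi_{k+1}\ge\Psi_k$. Jensen's inequality gives

$$\mathbb E_k\Psi_{k+1}(u_{k+1})\ge\Psi_k(u_k)-\frac{2mh^2}r.\tag{9}$$

Suppose now that $k\in\mathcal T$. By Lemma 5, $q_i(u_k)<h/8$ for every earlier $i\in\mathcal T$. Hence $\Psi_k(u_k)=h/8$. On the other hand,

$$\Psi_{k+1}(u_{k+1})\ge\max\{0,q_k(u_{k+1})\}\ge h\big((z_k^c)^\top\chi_k\big)_+-\frac{2mh^2}r.$$

Since $\|z_k^c\|\ge0.9$, fact (F3) gives $\mathbb E_k((z_k^c)^\top\chi_k)_+\ge\frac14$. So for $k\in\mathcal T$, inequality (9) holds with an extra $h/8$ on the right.

We sum over $k$. We have $\Psi_0=h/8$ and $\Psi_K(u_K)\le h/8+\max_i\|u_K-u_i\|$. Applying (F4) to the reversed walk gives

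$$\frac h8\,\mathbb E|\mathcal T|\le\mathbb E\max_i\|u_K-u_i\|+\frac{2mS^2}r\le4\sqrt m\,S.$$

Finally, $\tau$ is uniform and independent of the rounds. It is a trap with probability at most

$$\frac1K\cdot\frac{2\Delta}\ell\cdot\frac{32\sqrt mS}{h}=\frac{6400\Delta\sqrt m}{\Lambda S}=p.\qquad\square$$

### 3.4 Local convergence and complexity

Round $\tau$ concerns the shifted problem of minimizing $f(x)-v_\tau^\top x$ subject to $c(x)=u_\tau$. Its KKT map is

$$\mathcal K(x,\lambda)=\big(\nabla f(x)+\nabla c(x)\lambda-v_\tau,\ c(x)-u_\tau\big).$$

Let $\tilde W$ be the estimated Jacobian of $\mathcal K$ at $X_0=(x_\tau,\lambda_\tau)$. The local phase is SQP with this matrix frozen:

$$X_{j+1}=X_j-\tilde W^{-1}\big(\mathcal K(X_j)+E_j\big),\tag{10}$$

where $E_j$ is an evaluation error. Put $R_1=1/(24\beta L\Lambda)$.

**Lemma 7.** Let the instance be admissible and satisfy the $\nu$-fold condition. Suppose round $\tau$ is valid and not a trap. Then the shifted problem has a $2\beta$-regular KKT pair $X^*$. If $\|E_j\|\le2^{-j}R_1/(24\beta)$ for all $j<N$, then

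$$\|X_N-X^*\|\le2^{-N}\qquad\text{and}\qquad\|\mathcal K(X_N)\|\le2^{-N}.$$

*Proof.* See Appendix B.3. $\square$

It remains to remove the shift. The pair $(v_\tau,u_\tau)$ depends only on the random choices, so it can be cancelled in advance.

**Algorithm 3 (Restarted penalty method for (1)).**

1. Draw all random choices of Algorithm 2, including those of its calls to Algorithm 1. Compute $(v,u)=(v_\tau,u_\tau)$.
2. With these choices, run Algorithm 2 on the instance $\big(f(x)+v^\top x,\ c(x)+u\big)$. Its shifted problem is exactly (1).
3. Perform $N=\lceil\log_2(1/\epsilon)\rceil$ steps of (10) and return $X_N$.

**Theorem 2 (Smoothed complexity of Algorithm 3).** Let Assumptions 1–3 hold and let $\epsilon\in(0,\frac12)$. With probability at least $1-2\gamma$ over the perturbation and the random choices, Algorithm 3 returns $(x,\lambda)$ such that

- $x$ is an $\epsilon$-KKT point of (1);
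- $(x,\lambda)$ is within $\epsilon$ of a $2\beta$-regular KKT pair of (1), where $\beta=\mathrm{poly}$ does not depend on $\epsilon$.

In particular, $x$ is within $\epsilon$ of a strict local minimizer. The algorithm makes $\mathrm{poly}+O(\log(1/\epsilon))$ oracle calls and takes time $\mathrm{poly}\cdot\log(1/\epsilon)$.

*Proof.* Call a run of Algorithm 2 *successful* if the hypotheses of Lemma 7 hold. Success is determined by the random choices and by the parameters of the instance on which the algorithm is run.

Suppose first that those parameters are $(a,G,b)$, which are independent of the random choices. By Assumption 3, Theorem 1, Lemma 4 and Lemma 6, the run fails with probability at most $\gamma+p+3p+p$.

Algorithm 3 uses the parameters $(a+v,G,b+u)$ instead. Condition on the random choices. By (F2), the law of these parameters is within total variation distance $\|(v,u)\|/(2\delta)$ of the law of $(a,G,b)$. Moreover,

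$$\mathbb E\|(v,u)\|\le\sqrt d\,s+\sqrt m\,S\le2pr\le2p\delta.$$

So the failure probability is at most $\gamma+6p\le2\gamma$. On success, apply Lemma 7 with $E_j=0$. The search costs $\mathrm{poly}$, and each local step uses one oracle call. $\square$

**Remark 1.** Each part of the perturbation has its own role. The pair $(a,G)$ gives the fold condition. The randomness of $b$ hides the walk that bounds the multiplier, and that of $a$ hides the walk that gives positive curvature. The hypothesis $d\ge5(m+1)$ is used only in Theorem 1.

## 4 Stochastic restarted penalty methods

We now turn to (2). The perturbation is drawn once, and the oracle returns samples of the perturbed functions.

**Assumption 4.** At $x\in\mathcal B$ the oracle returns

$$\nabla\bar F(x;\xi)+a,\qquad\bar C(x;\zeta)+Gx+b,\qquad\nabla\bar C(x;\zeta)+G^\top.$$

Here $(\xi,\zeta)$ is drawn afresh, independently of $(a,G,b)$. These are unbiased estimates of $\nabla f(x)$, $c(x)$ and $\nabla c(x)$.Each has mean squared error at most $\sigma^2$, in the Euclidean or Frobenius norm.

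No smoothness of the individual samples is assumed. The mini-batch approach runs Algorithm 3 with each oracle value replaced by an average.

**Theorem 3 (Oracle complexity of the mini-batch approach).** Let Assumptions 1–4 hold and let $\epsilon\in(0,\frac12)$. With probability at least $1-2\gamma$, the mini-batch approach returns a pair with the two properties in Theorem 2. Its number of samples of each kind, and its running time, are at most $\mathrm{poly}\cdot(1+\sigma^2)\,\epsilon^{-2}$.

*Proof.* The search needs $Q=\mathrm{poly}$ oracle values, each to an accuracy $\theta'=1/\mathrm{poly}$ that suffices for $\theta$-estimates. For each of them, average $1+\lceil3\sigma^2Q/(p\theta'^2)\rceil$ samples. By Chebyshev's inequality, all averages are accurate with probability at least $1-p$.

For the analysis, replace each inaccurate average by the true value. The modified run uses $\theta$-estimates. It depends on the perturbation only through $(a+v,G,b+u)$, and the samples are independent of the perturbation. The proof of Theorem 2 therefore applies to it, with the samples counted among the random choices. So the actual search succeeds with probability at least $1-\gamma-7p$.

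In the local phase, the iterates have $\|\lambda\|\le\Lambda+1$ as long as the errors meet the bounds of Lemma 7. One sample then estimates $\mathcal K(X_j)$ without bias and with mean squared error at most $4\Lambda^2\sigma^2$. At step $j$, use a batch of size

$$B_j=1+\Big\lceil\frac{4\Lambda^2\sigma^2}{p\,2^{j-N}}\Big(\frac{24\beta\,2^j}{R_1}\Big)^2\Big\rceil.$$

The bound on $E_j$ in Lemma 7 then fails with conditional probability at most $p\,2^{j-N}$. These probabilities sum to at most $p$, so the total failure probability is at most $\gamma+8p=2\gamma$. Finally,

$$\sum_{j<N}B_j\le2N+\mathrm{poly}\cdot\sigma^24^N,\qquad4^N\le4\epsilon^{-2}.\qquad\square$$

**Remark 2.** The exponent $2$ is optimal in this model. Let $m=1$, $\bar c(x)=x_1$ and $b\sim N(0,\delta^2)$, and add $N(0,\sigma^2)$ noise to the constraint values. Even if $a$ and $G$ are revealed, the posterior of $b$ after $T$ samples is Gaussian with variance $(\delta^{-2}+T\sigma^{-2})^{-1}$. Achieving $|c(x)|\le\epsilon$ with probability $\frac12$ then requires

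$$T\ge\sigma^2\Big(\frac1{4\epsilon^2}-\frac1{\delta^2}\Big).$$

## 5 Failure of strong LICQ after perturbation

The following example shows that Theorems 2 and 3 cannot be obtained by verifying strong LICQ, even on the feasible set alone.

**Theorem 4 (Persistence of ill-conditioned minimizers).** Let $d\ge10$ and $m=1$, and fix the law of $(a,G,b)$. There is a pair $(\bar f,\bar c)$ that satisfies Assumption 2 and the conditions on $(\bar f,\bar c)$ in Lemma 1, with $D=12$ and an absolute constant $L$, and has the following property. With probability at least

$$1-\exp(-2^{d/2-1})-\mathbb P\big(\|(a,G,b)\|>1/100\big),$$

problem (1) has a local minimizer with $0<\|\nabla c\|\le2^{1-d/4}$ and $|\lambda|\ge2^{d/4}$.

*Proof.* Take a ball of radius $4$ whose centre has norm $6$. By volume comparison, it contains $2^d$ points $o_j$ at mutual distance at least $2$. Let $\psi$ be a smooth radial function that equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$. Let $\pi_j$ be independent and uniform on $[-1,1]$, and put

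$$\bar f(x)=\|x\|^2,\qquad\bar c(x)=x_1+\sum_j\psi(x-o_j)\big(\pi_j+\|x-o_j\|^2-x_1\big).$$

The bumps have disjoint interiors and avoid the origin. So the stated conditions hold with an absolute $L$.

Fix $(a,G,b)$ of norm at most $1/100$. Within distance $\frac12$ of $o_j$,

$$c(x)=\|x-o_j+G^\top/2\|^2+\pi_j+\kappa_j,$$

where $\kappa_j=Go_j+b-\|G\|^2/4$ satisfies $|\kappa_j|\le\frac18$. Some $j$ has $\pi_j+\kappa_j\in[-2^{-d/2},0)$, except with probability at most $\exp(-2^{d/2-1})$ over $\pi$.

For that $j$, the feasible set has a component that is a sphere of radius at most $2^{-d/4}$. On it, $0<\|\nabla c\|\le2^{1-d/4}$ and $\|\nabla f\|\ge2$. A minimizer of $f$ on this sphere is a local minimizer with the stated properties. By Fubini's theorem, some fixed $\pi$ achieves the stated probability. $\square$

## 6 Conclusion

For equality-constrained problems with $d\ge5(m+1)$ and a feasible start, a small affine perturbation can take the place of a constraint qualification. It does not remove singular points, but it forces a structure on them that a restarted penalty method can use. The result is a well-conditioned strict local minimizer in smoothed polynomial time, and the optimal $\epsilon^{-2}$ dependence for sampled objectives and constraints. We do not know whether the same holds when $m$ is close to $d$, and we have not treated bound constraints.

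## A Auxiliary facts

**(F1) Nets.** A subset of a ball of radius $\varrho$ in $\mathbb R^k$ has an $\eta$-net consisting of at most $(1+2\varrho/\eta)^k$ of its own points.

**(F2) Gaussian bounds.** Let $g$ be Gaussian with covariance $\succeq\delta^2I$. It lies in a given rectangular box with half-sides $l_i$ with probability at most $\prod_i(l_i/\delta)$. By Pinsker's inequality, the laws of $g$ and $g+w$ are within total variation distance $\|w\|/(2\delta)$.

**(F3) Random signs.** If $\chi$ is uniform on $\{\pm1\}^k$, then $\mathbb E|w^\top\chi|\ge\|w\|/\sqrt3$. This follows from Hölder's inequality and $\mathbb E(w^\top\chi)^4\le3\|w\|^4$. By symmetry, $\mathbb E(w^\top\chi)_+\ge\|w\|/(2\sqrt3)$.

**(F4) Doob's inequalities.** A square-integrable vector martingale $(V_j)_{j\le k}$ satisfies

$$\mathbb P\big(\max_j\|V_j\|>t\big)\le\frac{\mathbb E\|V_k\|^2}{t^2},\qquad\mathbb E\max_j\|V_j\|\le2\big(\mathbb E\|V_k\|^2\big)^{1/2}.$$

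**(F5) Inexact contraction.** Let $T$ be a $\frac12$-contraction of a closed ball of radius at most $1$. Start at the centre, apply $T$ with error at most $\theta$, and project back onto the ball. After $k$ steps, the distance to the fixed point is at most $2^{-k}+2\theta$.

## B Supporting proofs

### B.1 Proof of Lemma 1

By Markov's inequality, each of the bounds

$$\|(a,G)\|_F\le\frac1{2\bar D}\qquad\text{and}\qquad\|b\|\le\frac{\sigma_0^2}{64L}$$

fails with probability at most $\gamma/4$. Together they give conditions 1 and 2 and the bound on $c(0)=b$.

Let $d_i$ be the distance from column $i$ of $\nabla c(0)$ to the span of the other columns. Then $\sigma_{\min}(\nabla c(0))\ge m^{-1/2}\min_id_i$. Given the other columns, $d_i$ is at least the absolute value of a Gaussian with variance $\delta_1^2$. So $\sigma_{\min}(\nabla c(0))<\sigma_0$ has probability at most $m^{3/2}\sigma_0/\delta_1=\gamma/4$. $\square$

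### B.2 Proof of Lemma 3

Let the loop run for all $J$ steps. Define

$$Y_j=P^j(y^j),\qquad U_j=h'\sum_{i<j}(\chi^i)^\top y^i,$$

$$\Gamma_j=P^{j+1}(y^j)-\min\big\{P^{j+1}(y^j),\ P^{j+1}(y^j\pm Re^j)\big\}\ge0.$$

Let $T$ be the first $j$ with $\bar D\|v^j\|>\omega/4$ or $|U_j|>\omega/4$, and let $T=J$ if there is none. Each increment of these two quantities is at most $h'\sqrt d\,\bar D\le\omega/4$. So both are at most $\omega/2$ for $j\le T$.

We claim that no abort occurs up to step $T$, and that for $j\le T$,

$$Y_j\le P_u(y)-U_j-\sum_{i<j}\Gamma_i+\frac{j\omega}{4J}.\tag{11}$$

We argue by induction. Since $P^{j+1}(y^j)=Y_j-h'(\chi^j)^\top y^j$, each descent starts at a value no larger than the right side of (11). That value is at most $0.6$. By (7), $P^j\ge0.9$ on $D\le\|x\|\le\bar D$, and $P^j\ge0.9-\Delta$ on $\mathcal B$. The steps have length at most $1$ and decrease $P^j$. Hence the descent stays in $\|x\|<D$ and ends within its step limit. This proves the claim.

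By (F4), applied to the stopped martingales,

$$\mathbb P(T<J)\le16\bar D^2s^2(d+1)/\omega^2\le p.$$

Optional stopping in (11) gives $\mathbb E\sum_{j<T}\Gamma_j\le\Delta$.

Call $j<T$ *flat* if $\lambda_{\min}(\nabla^2P_u(y^j))<\mu$. This event and the vector $e^j$ are determined before $\chi^j$ is used. At a flat step, $(e^j)^\top\nabla^2P_u(y^j)e^j\le2\mu$ and $\|\nabla P^j(y^j)\|\le h'/16$. Taylor's formula with the better sign gives

$$\Gamma_j\ge Rh'|(\chi^j)^\top e^j|-\frac{Rh'}{16}-\mu R^2-\frac{\bar LR^3}6\ge Rh'\Big(|(\chi^j)^\top e^j|-\frac14\Big).$$

Here we used $\mu R=h'/8$ and $\bar LR\le\mu$. By (F3), the conditional expectation of $\Gamma_j$ is at least

$$\frac{Rh'}4=\frac{h'^2}{32\mu}=\frac{\Delta}{pJ}.$$

So the expected number of flat steps is at most $pJ$.

With probability at least $1-2p$, therefore, $\iota<T$ and $\iota$ is not flat. On this event $\|v\|\le\omega$ and $\nabla^2P_u(x)\succeq\mu I$. Also $\|\nabla P_u(x)-v\|\le h'/16\le1/(2\rho)$. Finally, (11) gives

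$$P_u(x)\le Y_\iota+\omega/4\le P_u(y)+\omega.\qquad\square$$

### B.3 Proof of Lemma 7

Drop the index $\tau$. Write $A=\nabla c(x)$ and $H=H(x,(1,\lambda))$. Since $\|\lambda\|\le\Lambda$, we have $\|H\|\le\bar H:=2L\Lambda$ and $z^0\ge1/(2\Lambda)$.

*Step 1: the constraint Jacobian.* Let $y\in\mathbb R^m$ be a unit vector, and write $(0,y)=tz+z'$ with $z'\perp z$. Then $|t|\le\|z^c\|$, so $\|z'\|\ge z^0$. By (8) and part (i) of the fold condition,

$$\|Ay\|\ge\frac{\nu}{2\Lambda}-2\omega\ge\varsigma:=\frac{\nu}{4\Lambda}.$$

*Step 2: the KKT matrix.* Let

$$W=\mathcal K'(X_0)=\begin{pmatrix}H&A\\A^\top&0\end{pmatrix}.$$

By (V3), $H\succeq\frac\mu2I$ on the null space of $A^\top$. Suppose $W(e,y)$ has norm at most $1$, and split $e$ into normal and tangential parts. The normal part has norm at most $1/\varsigma$. The tangential part has norm at most $\frac2\mu(1+\bar H/\varsigma)$. Hence

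$$\|e\|\le\frac{5\bar H}{\mu\varsigma},\qquad\|y\|\le\frac{1+\bar H\|e\|}{\varsigma}\le\frac{6\bar H^2}{\mu\varsigma^2}.$$

So $\|W^{-1}\|\le11\bar H^2/(\mu\varsigma^2)=\beta$.

*Step 3: contraction.* Let $\mathcal N$ be the ball of radius $R_1$ about $X_0$. On $\mathcal N$, the Jacobian $\mathcal K'$ has norm and Lipschitz constant at most $3L\Lambda$. So it stays within $1/(8\beta)$ of $W$. For small $\theta$, so does $\tilde W$. Hence $\|\tilde W^{-1}\|\le8\beta/7$, and $X\mapsto X-\tilde W^{-1}\mathcal K(X)$ is $\frac13$-Lipschitz on $\mathcal N$.

By (V2), $\|\mathcal K(X_0)\|\le(\Lambda+2)/\rho$. By the choice of $\rho$, the map moves $X_0$ by at most $R_1/3$. It therefore has a fixed point $X^*$ within $R_1/2$ of $X_0$, and $\mathcal K(X^*)=0$.

The iterates (10) satisfy

$$\|X_{j+1}-X^*\|\le\tfrac13\|X_j-X^*\|+2\beta\|E_j\|.$$

By induction they stay in $\mathcal N$, and $\|X_j-X^*\|\le2^{-j-1}R_1$. Since $3L\Lambda R_1\le1$, both error bounds of the lemma follow.

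*Step 4: regularity.* Throughout $\mathcal N$ we have $\|\lambda\|\le\Lambda+1\le2\beta$ and $\|(\mathcal K')^{-1}\|\le2\beta$. Applying $\mathcal K'$ to vectors $(0,y)$ shows that $\sigma_{\min}(\nabla c)\ge1/(2\beta)$.

Let $e$ be a unit eigenvector of the Lagrangian Hessian restricted to the null space of $\nabla c^\top$, with eigenvalue $\kappa$. Then $\mathcal K'(e,y)=(\kappa e,0)$ for some $y$, so $|\kappa|\ge1/(2\beta)$. These eigenvalues are positive at $X_0$ and vary continuously on $\mathcal N$. They are therefore at least $1/(2\beta)$ at $X^*$, and $X^*$ is $2\beta$-regular. $\square$
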